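# Reading the Reference: Identifiability of Unbalanced Schrödinger Bridges from One Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbalanced Schrödinger bridge explains two snapshots of unequal mass through a reference diffusion whose particles can exit. When the exit rate is constant, it leaves no trace in the optimal endpoint coupling. We ask what else about the reference is lost in this way. For Brownian motion on $\mathbb R^d$ with any locally bounded, state-dependent exit rate, we show that nothing else is lost. The optimal coupling of one pair of snapshots with positive densities determines the variance, and it determines the exit rate unless that rate is constant. We then discard the information about exits. For smooth rates of at most quadratic growth, with polynomially bounded derivatives, we classify all references that the survivors cannot distinguish. Apart from additive constants, every ambiguity comes from a quadratic factor. Without such a factor, the exit rate is recovered from a linear equation, and a gradient drift is separated from the exit rate by one additional number. In the balanced case, one coupling then determines both the drift and the variance of a Langevin reference.

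## 1 Introduction

Schrödinger bridges turn population snapshots into a model of individual histories. Among all processes that match the snapshots, the bridge has the least relative entropy with respect to a reference process (Léonard, 2014). If the reference is a killed diffusion, the bridge also decides which individuals leave the population (Chen et al., 2022; Pariset et al., 2023).

The Elysium solver of Wang et al. (2026) uses Brownian motion with variance $\nu$ and a constant exit rate $\kappa$. Its authors observe that $\kappa$ cancels from the endpoint coupling, although it affects interpolation between snapshots. They also suggest adding lineage barcodes, which link initial and final states. Together these remarks expose a difficulty: even a perfectly observed coupling cannot calibrate $\kappa$.

Is this an instance of a larger ambiguity? An optimal coupling reveals the reference transition kernel only after multiplication by one unknown function of the initial state and another of the final state. A state-dependent exit rate is itself a single function of the state, and to first order in the interval length it multiplies the survival kernel by exactly such factors. One might therefore expect much of it to be absorbed.

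We show that the constant rate is the only one that the coupling fails to determine (Theorem 3). No smoothness, growth, or short-time assumption is needed. We also determine what can be learned from survivors alone (Theorem 7), allow an unknown gradient drift (Corollary 8), and reduce reconstruction to a linear equation (Theorem 9). The proofs pass from the heat semigroup to the unitary Schrödinger group, where fast wave packets probe the unknown factors along straight lines.

## 2 Related work

**Inverse optimal transport.** An entropic coupling determines the cross-ratios of its kernel, and hence the cost up to terms depending on one endpoint (Chiu et al., 2022). This ambiguity is usually removed by assumption, for example through a bilinear cost (Dupuy & Galichon, 2014; Peyré et al., 2026) or a symmetric cost with zero diagonal (Bao et al., 2025). Our cost is minus the logarithm of a heat kernel, and its diagonal is unknown. Nakano (2026) infers control costs from distributions of states and controls over time, and leaves general uniqueness open.

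**Identification of diffusions.** A reversible generator is determined by its transition operator at one time (Hansen & Scheinkman, 1995; Nickl, 2024). Time marginals can also identify a diffusion (Guan et al., 2026; Yu & Li, 2026). In these results the data follow the unknown process itself, whereas a bridge reweights that process by two unknown potentials. Benjamini & Lee (1997) and Fitzsimmons (1998) characterize Markov processes that share their conditional path laws. Their data are unaffected by such reweighting, but consist of the interior of the path. We use only its endpoints.

**Solvable references and tools.** Teter et al. (2024) use the Mehler kernel to solve bridges with quadratic state cost. Theorem 7 shows that this family accounts for every nontrivial failure of identification in our class. Our contour shift is the one familiar from the KMS condition (Haag et al., 1967). The commutator argument is modeled on the ad-condition of Duistermaat & Grünbaum (1986). The reconstruction equation uses the commutation of a generator with its semigroup, as do the moment conditions of Hansen & Scheinkman (1995).

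## 3 From an endpoint coupling to the killed reference

We define the coupling for a state-dependent exit rate, express equality of couplings as a rescaling of kernels, and show that this rescaling is rigid.

### 3.1 The state-dependent reference and its endpoint coupling

A *reference* is a pair $(\nu,\lambda)$, where $\nu>0$ and $\lambda:\mathbb R^d\to[0,\infty)$ is measurable, locally bounded, and not identically zero. Rates that agree almost everywhere are identified. A particle follows $dX_t=\sqrt\nu\,dW_t$ and moves to a cemetery state $\dagger$ at rate $\lambda(X_t)$. Its survival kernel is

$$
k_t(x,y)=\mathcal N_{\nu t}(y-x)\;\mathbb E^{xy}\Big[e^{-\int_0^t\lambda(X_s)\,ds}\Big],\tag{1}
$$

where $\mathcal N_v$ is the centered Gaussian density with covariance $vI$, and $\mathbb E^{xy}$ is expectation under the Brownian bridge on $[0,t]$. This is the kernel of $e^{-tH}$ for $H=-\frac\nu2\Delta+\lambda$. Write

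$$
k=k_1,\qquad S(x)=\int k(x,y)\,dy,\qquad D(x)=1-S(x)>0 .
$$

Let the snapshots $\mu_0,\mu_1$ have almost everywhere positive densities and finite masses $m_0>m_1$. A growing interval reduces to this case by time reversal.

**Definition 1 (Optimal endpoint coupling).** The reference endpoint law is

$$
R_{01}(dx,dy)=\mu_0(dx)\big[k(x,y)\,dy+D(x)\,\delta_\dagger(dy)\big].
$$

The optimal coupling $\pi^*$ minimizes $D_{\rm KL}(\pi\Vert R_{01})$ over couplings of $\mu_0$ and $\mu_1+(m_0-m_1)\delta_\dagger$. We assume throughout that the minimum is finite.

This is the endpoint law of the unbalanced bridge (Chen et al., 2022; Wang et al., 2026). It consists of a survivor density $p(x,y)$ and an exit density $p_\dagger(x)$. It records no intermediate states, exit times, or exit locations.

### 3.2 From equal couplings to rescaled kernels

Objects belonging to a second reference carry a tilde. We call two references *survivor-equivalent* if

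$$
\tilde k(x,y)=f(x)\,k(x,y)\,f(y)\tag{2}
$$

for some continuous function $f>0$.

**Proposition 2 (Reduction to a rescaling).** *The ratio $\tilde p/p$ has the form $\alpha(x)\beta(y)$ if and only if the references are survivor-equivalent. The optimal couplings are equal if and only if Equation 2 holds and, for some constant $\gamma>0$,*

$$
\tilde D=\gamma fD.\tag{3}
$$

Thus survivor equivalence is the ambiguity that remains when only linked pairs are observed, with unknown detection probabilities at both times. Appendix A.2 gives the proof.

### 3.3 One coupling determines the reference

**Theorem 3 (Identification from one coupling).** *Two references $(\nu,\lambda)$ and $(\tilde\nu,\tilde\lambda)$ give the same optimal coupling of $\mu_0,\mu_1$ if and only if $\nu=\tilde\nu$ and either $\lambda=\tilde\lambda$ or both rates are constant.*

Equation 3 forces $f$ and $1/f$ to be bounded, however fast the rates grow. The main step is then the following statement about semigroups.

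**Theorem 4 (Bounded rescalings are trivial).** *If Equation 2 holds with $f$ and $1/f$ bounded, then $f$ is constant, $\nu=\tilde\nu$, and $\tilde\lambda-\lambda$ is constant.*

Equation 2 makes the positive frequencies of $t\mapsto e^{it\tilde H}fe^{-itH}$ exponentially small. On a fast wave packet, this operator measures $f$ along a line. A bounded real function with no positive frequencies is constant. Proofs are in Appendices A.3–A.4.

To see that the differential structure matters, consider a finite Markov chain with symmetric positive jump rates, positive exit rates, and time-one survival matrix $K$. The equation $f\,(Kf+\gamma D)=1$ has the invertible Jacobian $I+K$ at $f=1$, $\gamma=1$, so it has a solution for every $\gamma$ near one. The logarithm of $\operatorname{diag}(f)K\operatorname{diag}(f)$ again has positive jump and exit rates, by continuity, and Equations 2–3 hold. Every such chain therefore belongs to a one-parameter family with identical couplings.

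## 4 Identification from survivors alone

A missing barcode may indicate either an exit or a cell that was not sampled. We therefore study Equation 2 by itself. The function $f$ can now be unbounded.

### 4.1 First-order symmetries of the survival kernel

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Definition 5 (Tame rates and quadratic factors).** A rate is *tame* if it is smooth, $0\le\lambda\le C\langle x\rangle^2$, and each of its derivatives has at most polynomial growth. A subspace $E\subseteq\mathbb R^d$ is a *quadratic factor* of $\lambda$ if

$$
\lambda(x'+x'')=Q(x')+\lambda_0(x''),\qquad x'\in E,\quad x''\in E^\perp,
$$

for a polynomial $Q$ of degree at most two. The zero subspace is always a quadratic factor.

Call a pair $(u,w)$ of smooth real functions *admissible* if $|\nabla u|\le C\langle x\rangle$ and $|w|\le C\langle x\rangle^2$. Set

$$
A[u,w]=w-\nabla u\cdot\nabla-\tfrac12\Delta u ,
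$$

where the first and last terms act by multiplication. A subscript indicates the variable on which an operator acts.

**Theorem 6 (Symmetries force a quadratic factor).** *Let $\lambda$ be tame and $(u,w)$ admissible. If $A[u,w]_xk=A[u,w]_yk$, then $\lambda$ has a quadratic factor $E$ such that $u$ and $w$ are polynomials of degree at most two in the component $x'\in E$ alone.*

The hypothesis relates the expectations of $u$ and $w$ under the Schrödinger group. For a packet of speed $1/\varepsilon$, this relation involves $|\varepsilon|$, whereas both expectations have expansions in powers of $\varepsilon$. Comparing the two signs of $\varepsilon$ constrains every order of the expansion (Appendices A.5–A.6).

### 4.2 Quadratic factors are the only ambiguity

For a quadratic rate, define the matrix

$$
\mathsf C(\nu,\lambda)=\frac1\nu\,\frac{\sqrt{\nu\nabla^2\lambda}}{\sinh\sqrt{\nu\nabla^2\lambda}},
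$$

with the convention $0/\sinh 0=1$.

**Theorem 7 (Classification of survivor-equivalent references).** *Two references with tame rates are survivor-equivalent if and only if one of the following holds.*

*(a) $\nu=\tilde\nu$, and $\tilde\lambda(x)=\lambda(x-e)+c$ for a constant $c$ and a vector $e$ in a quadratic factor of $\lambda$.*

*(b) $\nu\ne\tilde\nu$, both rates are polynomials of degree at most two, and $\mathsf C(\nu,\lambda)=\mathsf C(\tilde\nu,\tilde\lambda)$.*

In particular, if $\lambda$ is bounded and nonconstant, survivors determine $\nu$ and determine $\lambda$ up to a constant. The theorem also delimits the quadratic endpoint cost used by Elysium. A tame reference has survivor cost $|x-y|^2/(2\nu_0)$, up to terms depending on one endpoint, exactly when

$$
\lambda(x)=\kappa+\tfrac s2|x-e|^2,\qquad \nu_0=\nu\,\frac{\sinh\sqrt{\nu s}}{\sqrt{\nu s}},\qquad s\ge0.
$$

To illustrate, take $(\nu,\lambda)=(\sinh 1,\,1)$ and $(\tilde\nu,\tilde\lambda)=(1,\,|x|^2/2)$. Equation 2 holds with $f\propto\exp(-\tanh(\frac12)|x|^2/2)$, so a one-sided bound would not suffice in Theorem 4. The survivors cannot distinguish these references, while the complete coupling can.

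### 4.3 Separating drift from exit

Now let active particles follow $dX_t=-\nabla U(X_t)\,dt+\sqrt\nu\,dW_t$, with an exit rate that is tame or zero. Assume that $U$ is smooth, that its derivatives of order at least two are bounded, and that $e^{-U/\nu}\in L^2$. Define

$$
\Lambda=\lambda+\frac{|\nabla U|^2}{2\nu}-\frac{\Delta U}{2},\qquad \kappa_*=\inf\operatorname{spec}\big(-\tfrac\nu2\Delta+\Lambda\big).
$$

We call $\kappa_*$ the extinction rate. It equals $\kappa$ when $\lambda\equiv\kappa$.

**Corollary 8 (Unknown gradient drift).** *Consider two such references, and suppose that $\Lambda$ has no nonzero quadratic factor.*

*(i) If both exit rates are nonzero, and the references have the same optimal coupling and the same extinction rate, then $(\nu,\nabla U,\lambda)=(\tilde\nu,\nabla\tilde U,\tilde\lambda)$.*

*(ii) If both exit rates vanish, $m_0=m_1$, and the balanced optimal couplings agree, then $(\nu,\nabla U)=(\tilde\nu,\nabla\tilde U)$.*

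Constant rates show that the extra number in (i) is needed. Ornstein–Uhlenbeck references with different centers show that the hypothesis on $\Lambda$ is needed. Appendix A.7 proves Theorem 7 and Corollary 8.

## 5 The reconstruction equation

The cross-ratio $p(x,y)p(x_1,y_1)/[p(x,y_1)p(x_1,y)]$ has a unique continuous version. Its value at $(x_1,y_1)=(y,x)$ is the square of

$$
r(x,y)=\frac{k(x,y)}{\sqrt{k(x,x)\,k(y,y)}} .
$$

Hence $r$ is observable. Although $k$ depends nonlinearly on $\lambda$, the missing diagonal solves a linear equation.

**Theorem 9 (Linear reconstruction).** *Let $\lambda$ be tame with no nonzero quadratic factor. The equation*

$$
A[\ell,q]_x\,r-A[\ell,q]_y\,r=\tfrac12(\Delta_x-\Delta_y)\,r\tag{4}
$$

*has exactly one admissible solution $(\ell,q)$ up to additive constants. Up to these constants,*

$$
\ell(x)=\tfrac12\log k(x,x),\qquad q+\tfrac12|\nabla\ell|^2=\lambda/\nu .
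$$

The reference is then recovered from $\pi^*$ in three steps (Appendix A.8).

1. Solve Equation 4. The kernel $k^\circ(x,y)=e^{\ell(x)}r(x,y)e^{\ell(y)}$ is a multiple of $k$.
2. For almost any fixed $y$, the function $D^\circ(x)=p_\dagger(x)k^\circ(x,y)/p(x,y)$ is a multiple of $D$. Find the constants satisfying $c_0\int k^\circ(x,z)\,dz+c_1D^\circ(x)=1$. Then $k=c_0k^\circ$.
3. Take $H$ to be minus the logarithm of the operator with kernel $k$, and read off $\nu$ and $\lambda$.

## 6 Discussion

The cancellation of the exit rate in Elysium is a property of constant rates alone. Once the rate varies with the state, one coupling determines all of it, including its overall level. The coupling then also determines the conditional paths, and with them the times and locations of exits. When exits are unobserved, the exactly solvable quadratic references produce the only ambiguity beyond a constant.

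**Limitations.** These are population-level uniqueness results. We prove no stability estimate or sampling rate and report no experiments. The data must link initial and final states, and the rate must not depend on time, since the clocks of Wang et al. (2026) already give time-dependent counterexamples. We assume positive snapshot densities, although any absolutely continuous snapshots suffice in Theorem 3 when both rates are real-analytic (Appendix A.2). Theorem 3 allows arbitrary growth, but the survivor-only classification for superquadratic rates remains open, as does the case of non-gradient drift.

## References

- C. Bao, Z. Li, and Y. Yang. Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization. arXiv:2510.03803, 2025.
- I. Benjamini and S. Lee. Conditioned diffusions which are Brownian bridges. *J. Theoret. Probab.* 10, 1997.
- Y. Chen, T. Georgiou, and M. Pavon. The most likely evolution of diffusing and vanishing particles: Schrödinger bridges with unbalanced marginals. *SIAM J. Control Optim.* 60, 2022.
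- W.-T. Chiu, P. Wang, and P. Shafto. Discrete probabilistic inverse optimal transport. *ICML*, 2022.
- J. Duistermaat and F. A. Grünbaum. Differential equations in the spectral parameter. *Comm. Math. Phys.* 103, 1986.
- A. Dupuy and A. Galichon. Personality traits and the marriage market. *J. Polit. Econ.* 122, 2014.
- P. Fitzsimmons. Markov processes with identical bridges. *Electron. J. Probab.* 3, 1998.
- V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. *AISTATS*, 2026.
- R. Haag, N. Hugenholtz, and M. Winnink. On the equilibrium states in quantum statistical mechanics. *Comm. Math. Phys.* 5, 1967.
- L. Hansen and J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.* 13, 1972.
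- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- G. Lieberman. *Second Order Parabolic Differential Equations.* World Scientific, 1996.
- Y. Nakano. Inverse stochastic control via generalized Schrödinger problems. arXiv:2601.09210, 2026.
- R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.
- M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2022.
- M. Pariset, Y.-P. Hsieh, C. Bunne, A. Krause, and V. De Bortoli. Unbalanced diffusion Schrödinger bridge. Preprint, 2023.
- G. Peyré, C. Poon, and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.
- C. Radin and B. Simon. Invariant domains for the time-dependent Schrödinger equation. *J. Differential Equations* 29, 1978.
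- B. Simon. Schrödinger semigroups. *Bull. Amer. Math. Soc.* 7, 1982.
- A. Teter, W. Wang, and A. Halder. Schrödinger bridge with quadratic state cost is exactly solvable. arXiv:2406.00503, 2024.
- Z. Wang, J. Li, Z. Zhang, and P. Zhou. Elysium: simulation-free unbalanced Schrödinger bridges. arXiv:2611.24763, 2026.
- P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

---

**Guide to the appendix.** Appendix A.1 states the standard results used below. Appendices A.2–A.4 prove the results of Section 3. Appendices A.5–A.6 prove Theorem 6, and Appendices A.7–A.8 derive its consequences.

## A Proofs and technical details

### A.1 Notation and standard facts

Norms without subscripts are $L^2$ norms. Inner products are conjugate-linear in the first argument. The Fourier transform is $\hat F(\omega)=\int F(t)e^{-i\omega t}dt$.

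**(F1) Semigroups** (Kato, 1972; Simon, 1982, §B.7). For locally bounded $\lambda\ge0$, the operator $H$ is essentially self-adjoint on $C_c^\infty$. The kernel $k_t$ is symmetric and jointly continuous, and $0<k_t(x,y)\le\mathcal N_{\nu t}(y-x)$. It satisfies $\partial_tk_t=-H_xk_t=-H_yk_t$ in distributions. By parabolic regularity, $k$ and $S$ are smooth if $\lambda$ is smooth, and real-analytic if $\lambda$ is real-analytic.

**(F2) Product form** (Nutz, 2022, Theorem 2.1). Suppose that the reference measure is equivalent to the product of the marginals and that some coupling has finite relative entropy. Then the minimizer exists and is unique. A coupling is the minimizer if and only if its density with respect to the reference is $\alpha(x)\beta(y)$ for positive measurable functions $\alpha,\beta$.

**(F3) Gradient and Harnack estimates** (Lieberman, 1996). If $v>0$ solves $\partial_tv=\frac\nu2\Delta v-cv$ on $(-2,2)\times B_2$ with $|c|\le M$, then

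$$
|\nabla v(0,0)|\le C\sup_{[-1,0]\times B_1}v\le C'v(1,0),
$$

where the constants depend only on $d,\nu,M$.

**(F4) Mehler's formula.** Let $Q$ be a quadratic polynomial that is bounded below, with Hessian $\Omega^2$ and $\Omega\succeq0$. The kernel of $e^{-\nu(-\Delta/2+Q)}$ has the form $\alpha(x)\alpha(y)\exp\big(x\cdot\frac{\Omega}{\sinh\nu\Omega}\,y\big)$ with $\alpha$ continuous and positive.

**Contour shift.** Let $F$ be entire with polynomial growth on horizontal strips, and put $G(t)=F(t-i\beta)$. For $\eta\in C_c^\infty(\mathbb R)$, Cauchy's theorem gives $\int F\hat\eta=\int G(t)\,\hat\eta(t-i\beta)\,dt$. Equivalently,

$$
\hat F=e^{-\beta\omega}\hat G\quad\text{in }\mathcal D'(\mathbb R).\tag{5}
$$

This identity is preserved under pointwise limits of $F$ and $G$ on $\mathbb R$ that are dominated by a fixed polynomial.

### A.2 Reduction to a rescaling (Proposition 2)

By (F2), after normalizing the terminal factor to one at $\dagger$,

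$$
p(x,y)=\alpha_0(x)k(x,y)\beta_0(y),\qquad p_\dagger(x)=\alpha_0(x)D(x).\tag{6}
$$

Thus $\tilde p/p$ is a product exactly when $\rho=\tilde k/k$ is a product almost everywhere. In that case

$$
\rho(x,y)\rho(x_1,y_1)=\rho(x,y_1)\rho(x_1,y)
$$

almost everywhere, and hence everywhere by continuity. Taking $(x_1,y_1)=(y,x)$ and using symmetry gives Equation 2 with $f(x)=\rho(x,x)^{1/2}$.

If the couplings are equal, Equation 6 gives $\rho(x,y)=(\tilde D/D)(x)\,(\beta_0/\tilde\beta_0)(y)$. So $\tilde D/D$ is a constant multiple of $f$.

Conversely, Equations 2–3 make $d\tilde R_{01}/dR_{01}$ a product, whose terminal factor is $f$ on $\mathbb R^d$ and $\gamma$ at $\dagger$. Then $\pi^*$ has a product density with respect to $\tilde R_{01}$, and it is optimal by (F2). ∎

**Analytic rates.** For arbitrary absolutely continuous snapshots, apply (F2) after restricting the reference to the sets where their densities are positive, together with $\dagger$. The cross-ratio identity, and then Equation 3, hold on sets of positive Lebesgue measure. If both rates are real-analytic, they extend everywhere by (F1).

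### A.3 Bounded rescalings (Theorem 4)

*One-sided spectrum.* Equation 2 is the identity $fe^{-H}=e^{-\tilde H}f^{-1}$ between bounded operators. For $\psi,\phi\in L^2$, set

$$
F(t)=\langle e^{-it\tilde H}\psi,\,f\,e^{-itH}\phi\rangle,\qquad G(t)=\langle e^{-it\tilde H}\psi,\,f^{-1}e^{-itH}\phi\rangle .
$$

Both functions are bounded by $C\|\psi\|\|\phi\|$.

Suppose first that $\psi$ and $\phi$ have compact spectral support for $\tilde H$ and $H$, respectively. Then $F(z)=\langle e^{-i\bar z\tilde H}\psi,fe^{-izH}\phi\rangle$ is entire and bounded on horizontal strips, and the operator identity gives $F(t-i)=G(t)$. Equation 5 therefore holds with $\beta=1$. By density it holds for all $\psi,\phi$.

Rescaling time gives, for $\delta>0$ and $\eta\in C_c^\infty(0,\infty)$,

$$
\Big|\int F(\delta s)\,\hat\eta(s)\,ds\Big|\le C\|\psi\|\|\phi\|\,\big\|\widehat{e^{-\omega/\delta}\eta}\big\|_{L^1}.
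$$

The last factor tends to zero with $\delta$. Consequently, even if $\psi,\phi$ vary with $\delta$ in a bounded set, every pointwise limit of $s\mapsto F(\delta s)$ as $\delta\downarrow0$ has its Fourier transform supported in $(-\infty,0]$.

*Wave packets.* Fix a nonzero $\phi\in C_c^\infty$ and a unit vector $\theta$. Put $\phi^\varepsilon=e^{i\theta\cdot x/\varepsilon}\phi$ and

$$
\Psi(s,x)=e^{i(\theta\cdot x-\nu s/2)/\varepsilon}\,\phi(x-\nu s\theta).
$$

Direct differentiation gives $\|(i\partial_s-\varepsilon H)\Psi\|=\varepsilon\|H[\phi(\cdot-\nu s\theta)]\|$. Since $\lambda$ is locally bounded, Duhamel's formula yields

$$
e^{-i\varepsilon sH}\phi^\varepsilon=\Psi(s)+O(\varepsilon)\tag{7}
$$

in $L^2$, locally uniformly in $s$. The same holds for $\tilde H$ with $\tilde\nu$. From now on, both vectors in $F$ equal $\phi^\varepsilon$.

*The variances agree.* Equation 7 with $s$ replaced by $\varepsilon s$ gives

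$$
F(\varepsilon^2s)\longrightarrow e^{i(\tilde\nu-\nu)s/2}\int f|\phi|^2 .
$$

The integral is positive, so the spectral restriction gives $\tilde\nu\le\nu$. Exchanging the references gives equality.

*The rescaling is constant.* The phases in Equation 7 now cancel, so

$$
F(\varepsilon s)\longrightarrow\int f(x+\nu s\theta)\,|\phi(x)|^2dx .
$$

This limit is real, so the support of its Fourier transform is symmetric and hence contained in $\{0\}$. The limit is therefore a polynomial in $s$. Being bounded, it is constant. Since $\phi$ and $\theta$ were arbitrary, $f$ is constant. Finally, $e^{-\tilde H}=f^2e^{-H}$ implies $\tilde H=H-2\log f$. ∎

### A.4 Identification from one coupling (Theorem 3)

**Lemma 10.** *Equations 2–3 imply that $f$ and $1/f$ are bounded.*

*Proof.* If $D(x)>1/2$, then $f(x)=\tilde D(x)/(\gamma D(x))\le2/\gamma$.

If $D(x)\le1/2$, then $\int k_{1/2}(x,y)\,dy\ge S(x)\ge1/2$. Choose $R$ so that $\mathcal N_{\nu/2}$ has mass at most $1/4$ outside $B_R$. By (F1), $k_{1/2}(x,\cdot)$ has mass at least $1/4$ in $B_R(x)$. Cauchy–Schwarz gives

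$$
k(x,x)=\int k_{1/2}(x,y)^2dy\ge\frac1{16|B_R|}.
$$

Hence $f(x)^2=\tilde k(x,x)/k(x,x)\le16|B_R|(2\pi\tilde\nu)^{-d/2}$. Exchanging the references bounds $1/f$. ∎

**Lemma 11.** *If $S\equiv e^{-\kappa}$, then $\lambda\equiv\kappa$.*

*Proof.* Let $v(t,x)=e^{\kappa t}\int k_t(x,y)\,dy$. This function is bounded, continuous, and 1-periodic in $t>0$. It solves $\partial_tv=-(H-\kappa)v$ in distributions. Its Fourier coefficients $v_n(x)$ are bounded and satisfy $Hv_n=zv_n$ with $z=\kappa-2\pi in$. In particular, $v_n\in H^2_{\rm loc}$.

For $n\ne0$ we use the cutoff argument of Sch'nol's theorem (see Simon, 1982). Let $m(R)=\int_{B_R}|v_n|^2$. For $R\ge1$, take a Lipschitz function $\chi$ with $1_{B_R}\le\chi\le1_{B_{2R}}$ and $|\nabla\chi|\le1/R$. Testing against $\chi^2\bar v_n$ gives

$$
\frac\nu2\|\chi\nabla v_n\|^2+\nu\int\chi\bar v_n\nabla\chi\cdot\nabla v_n+\int\lambda\chi^2|v_n|^2=z\|\chi v_n\|^2 .
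$$

The real part gives $\|\chi\nabla v_n\|\le Cm(2R)^{1/2}$. The imaginary part then gives $m(R)\le Cm(2R)/R$. Unless $v_n=0$, this forces $m$ to grow faster than any polynomial, which contradicts boundedness of $v_n$.

Thus $v$ is independent of $t$ and equals its value $1$ at $t=1$. Its equation gives $\lambda=\kappa$. ∎

*Proof of Theorem 3.* Suppose the couplings agree. Proposition 2, Lemma 10, and Theorem 4 show that $f$ is constant, $\nu=\tilde\nu$, and $\tilde\lambda=\lambda+c$. With $\gamma'=\gamma f$, Equation 3 becomes

$$
(\gamma'-e^{-c})\,S=\gamma'-1 .
$$

If $\gamma'=e^{-c}$, then $\gamma'=1$ and $c=0$. Otherwise $S$ is constant, and Lemma 11 makes both rates constant.

Conversely, two constant rates with the same variance satisfy Equations 2–3 with constant $f$. ∎

### A.5 From a symmetry to a commutator condition

Assume the hypotheses of Theorem 6. Put $V=\lambda/\nu$ and $L=-\frac12\Delta+V$, so that $K=e^{-\nu L}$ has kernel $k$. For a differential operator $P$ with smooth real coefficients, define

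$$
d_m(P)=\operatorname{ord}(\operatorname{ad}_L^mP)-m,\qquad\operatorname{ad}_LP=[L,P],
$$

where the zero operator has order $-\infty$. Let $\mathcal G$ be the set of operators with $d_m(P)\to-\infty$.

**Lemma 12.** *The multiplication operators $u$ and $w$ belong to $\mathcal G$.*

*Proof. Evolution in a weighted space.* We follow Radin & Simon (1978). Let $\Sigma$ be the Hilbert space with norm $\|\phi\|_\Sigma^2=\|\nabla\phi\|^2+\|\langle x\rangle\phi\|^2$, and write $\phi_t=e^{-itL}\phi$.

Since $0\le V\le C\langle x\rangle^2$, the space $\Sigma$ embeds in the form domain of $L$, which embeds in $H^1$. Thus $\phi_t$ is continuous in $H^1$, with norm at most $C\|\phi\|_\Sigma$. For bounded Lipschitz real $g$,

$$
\frac d{dt}\int g|\phi_t|^2=\int\nabla g\cdot\operatorname{Im}(\bar\phi_t\nabla\phi_t).\tag{8}
$$

Take $g=\min(\langle x\rangle,n)^2$ and let $n\to\infty$. This shows that $t\mapsto\|\langle x\rangle\phi_t\|$ is Lipschitz with constant $C\|\phi\|_\Sigma$. Weak continuity and continuity of the norm give strong continuity. Hence $e^{-itL}$ is a strongly continuous group on $\Sigma$, with norm at most $C\langle t\rangle$. By a cutoff, Equation 8 also holds for $g=u$.

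*A spectral relation.* The form of $A[u,w]$ is

$$
\mathfrak a(\psi,\phi)=\int\Big[w\bar\psi\phi-\tfrac12\nabla u\cdot(\bar\psi\nabla\phi-\phi\nabla\bar\psi)\Big],
$$

and it is bounded on $\Sigma$. The operator $K$ is also bounded on $\Sigma$, because it maps $L^2$ into the form domain and has a Gaussian upper bound. The hypothesis on $k$ gives

$$
\mathfrak a(\psi,K\phi)=\overline{\mathfrak a(\phi,K\psi)}\tag{9}
$$

on $C_c^\infty$, and by density on $\Sigma$.

For $\phi\in\Sigma$, put

$$
a(t)=\int w|\phi_t|^2,\qquad b(t)=\int u|\phi_t|^2,\qquad F(t)=\mathfrak a(\phi_t,\phi_t).
$$

By Equation 8, $F=a-ib'$.

Fourier inversion and the group bound show that Schwartz functions of $L$ are bounded on $\Sigma$. They also show that $\chi(L/n)\phi\to\phi$ in $\Sigma$ when $\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)=1$. If $\phi$ is replaced by $\chi(L/n)\phi$, then $F(z)=\mathfrak a(\phi_{\bar z},\phi_z)$ is entire, with polynomial growth on horizontal strips. Equation 9 gives $F(t-i\nu)=\overline{F(t)}$.

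Apply Equation 5 and let $n\to\infty$. This gives $\hat a+\omega\hat b=e^{-\nu\omega}(\hat a-\omega\hat b)$, that is,

$$
\omega\,\hat b=-\tanh(\nu\omega/2)\,\hat a\qquad\text{for every }\phi\in\Sigma .\tag{10}
$$

*High-frequency expansion.* Fix $\phi\in C_c^\infty$ and $\theta\in\mathbb R^d$. For $0<|\varepsilon|\le1$, of either sign, let $a^\varepsilon(s)$ and $b^\varepsilon(s)$ denote $a(\varepsilon s)$ and $b(\varepsilon s)$ for the initial state $\phi^\varepsilon=e^{i\theta\cdot x/\varepsilon}\phi$. Define

$$
\psi_0(s,x)=\phi(x-s\theta),\qquad\psi_{j+1}(s,x)=-i\int_0^s(L\psi_j)\big(\tau,x-(s-\tau)\theta\big)\,d\tau .
$$

Each $\psi_j(s,\cdot)$ is supported in $\operatorname{supp}\phi+s\theta$. Because $V$ is tame, each derivative of $\psi_j$ is bounded by a multiple of a power of $\langle s\rangle$. The exponent does not depend on $\phi$ or $\theta$.

Let $\Theta=(\theta\cdot x-s|\theta|^2/2)/\varepsilon$ and $\Psi_J=e^{i\Theta}\sum_{j\le J}\varepsilon^j\psi_j$. Then

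$$
(i\partial_s-\varepsilon L)\Psi_J=-\varepsilon^{J+1}e^{i\Theta}L\psi_J .
$$

The phase costs one power of $\varepsilon$ in the norm of $\Sigma$. Duhamel's formula therefore gives $\|e^{-i\varepsilon sL}\phi^\varepsilon-\Psi_J\|_\Sigma\le C|\varepsilon|^J\langle s\rangle^{n_J}$. Since $|u|,|w|\le C\langle x\rangle^2$, we obtain for every $J$

$$
b^\varepsilon(s)=\sum_{j<J}\varepsilon^jb_j(s)+O\big(|\varepsilon|^J\langle s\rangle^{n_J'}\big),\qquad b_j=\sum_{l+l'=j}\langle\psi_l,u\psi_{l'}\rangle,\tag{11}
$$

and likewise for $a^\varepsilon$. The coefficients are the same for both signs of $\varepsilon$. They satisfy $|a_j|+|b_j|\le C\langle s\rangle^{N_j}$, with $N_j$ independent of $\phi$ and $\theta$.

*Comparison of the two signs.* Substituting $\omega=\sigma/\varepsilon$ in Equation 10 gives

$$
\sigma\,\widehat{b^\varepsilon}=-|\varepsilon|\tanh\!\Big(\frac{\nu\sigma}{2|\varepsilon|}\Big)\,\widehat{a^\varepsilon}.
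$$

Test against $\eta\in C_c^\infty(\mathbb R\setminus\{0\})$. On its support, the hyperbolic tangent differs from $\operatorname{sgn}\sigma$ by an exponentially small amount, together with all derivatives. Put $\beta_j=\langle\hat b_j,\sigma\eta\rangle$ and $\alpha_j=\langle\hat a_j,\eta\operatorname{sgn}\sigma\rangle$, using the distributional pairing. Equation 11 gives the equality of asymptotic series

$$
\sum_j\beta_j\varepsilon^j\sim-|\varepsilon|\sum_j\alpha_j\varepsilon^j .
$$

Positive $\varepsilon$ gives $\beta_0=0$ and $\beta_{j+1}=-\alpha_j$. Negative $\varepsilon$ gives $\beta_{j+1}=\alpha_j$. All coefficients therefore vanish. Thus $\hat a_j$ and $\hat b_j$ are supported at the origin, so $a_j$ and $b_j$ are polynomials of degree at most $N_j$.

*Orders of commutators.* The formal series $\psi=\sum_j\varepsilon^j\psi_j$ solves $i\partial_s\psi=M\psi$ for the symmetric operator

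$$
M=-i\theta\cdot\nabla+\varepsilon L=\varepsilon\,e^{-i\theta\cdot x/\varepsilon}Le^{i\theta\cdot x/\varepsilon}-\frac{|\theta|^2}{2\varepsilon}.
$$

Differentiating $\langle\psi,u\psi\rangle$ at $s=0$ gives the identity of formal series

$$
\sum_j\varepsilon^jb_j^{(m)}(0)=i^m\langle\phi,(\operatorname{ad}_M^mu)\phi\rangle=(i\varepsilon)^m\langle\phi^\varepsilon,(\operatorname{ad}_L^mu)\phi^\varepsilon\rangle .
$$

If $m>\max_{j<J}N_j$, the left side is divisible by $\varepsilon^J$ for all $\phi,\theta$. Suppose that $\operatorname{ad}_L^mu$ has order $n$ and nonzero principal symbol $\mathsf p$. On the right side, the coefficient of $\varepsilon^{m-n}$ is $i^m\int\mathsf p(x,\theta)|\phi|^2$, which is nonzero for some $\phi,\theta$. Hence $m-n\ge J$.

This proves $d_m(u)\to-\infty$. The argument for $w$ is identical. ∎

### A.6 Extraction of the quadratic factor (Theorem 6)

*An algebra of operators.* The sequence $d_m(P)$ is nonincreasing, since $\operatorname{ad}_L$ raises order by at most one. Leibniz's rule gives

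$$
d_m(PP')\le\max_{0\le j\le m}\big[d_j(P)+d_{m-j}(P')\big].
$$

Therefore $\mathcal G$ is an algebra, and it contains $1$ and $L$.

For a function $q$, the symbol of order $m$ of $\operatorname{ad}_L^mq$ is a nonzero multiple of $(\xi\cdot\nabla)^mq$. If $q\in\mathcal G$, this vanishes for large $m$. So every function in $\mathcal G$ is a polynomial.

Let $\mathcal Q$ be the space of polynomials of degree at most two in $\mathcal G$. Lemma 12 and the growth bounds give $u,w\in\mathcal Q$. If $q_1,q_2\in\mathcal Q$, then

$$
\nabla q_1\cdot\nabla q_2=-[[L,q_1],q_2]\in\mathcal Q.\tag{12}
$$

*The subspace.* By Equation 12, the Hessians of elements of $\mathcal Q$ form a vector space closed under $(M_1,M_2)\mapsto M_1M_2+M_2M_1$. Let $M_1,\dots,M_n$ be a basis, and let $E$ be the sum of their ranges.

The matrix $\sum_jM_j^2$ has range $E$. The orthogonal projection onto $E$ is a polynomial in this matrix with no constant term, so it is the Hessian of some $q_0\in\mathcal Q$. Write $x=x'+x''$ with $x'\in E$ and $x''\in E^\perp$. Then $|\nabla q_0|^2=|x'-x_0'|^2+\text{const}$ for some $x_0'\in E$.

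After translating the origin, $|x'|^2\in\mathcal Q$. Consequently

$$
T:=x'\cdot\nabla_{x'}=-\tfrac12[L,|x'|^2]-\tfrac12\dim E\ \in\ \mathcal G .
$$

*Elements of $\mathcal Q$ depend only on $x'$.* The Hessian of any $q\in\mathcal Q$ has range in $E$, so $q=q_E(x')+e\cdot x''$ with $e\in E^\perp$. The map $q\mapsto[T,q]=Tq$ preserves $\mathcal Q$, and

$$
(T-1)(T-2)q=2\big(q(0)+e\cdot x''\big).
$$

Thus $e\cdot x''\in\mathcal Q$, and its square is in $\mathcal Q$ as well. The Hessian of this square is $2ee^\top$, so $e\in E$. Hence $e=0$. In particular, $u$ and $w$ depend only on $x'$.

*The rate splits.* We have $[T,L]=\Delta_{x'}+TV$ and $[T,[T,L]]=-2\Delta_{x'}+T^2V$. Therefore the function

$$
P:=T(T+2)V=[T,[T,L]]+2[T,L]
$$

belongs to $\mathcal G$ and is a polynomial. It vanishes at $x'=0$. Write $P=\sum_{n\ge1}P_n$, with $P_n$ homogeneous of degree $n$ in $x'$, and set

$$
Q=\sum_{n\ge1}\frac{P_n}{n(n+2)} .
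$$

Then $T(T+2)(V-Q)=0$. Along each ray $\rho\mapsto\rho x'+x''$, $\rho>0$, the function $V-Q$ has the form $c_1+c_2\rho^{-2}$. Continuity at $\rho=0$ forces $c_2=0$, so

$$
V(x'+x'')=Q(x'+x'')+V(x'').
$$

The growth bound on $V$ shows that $Q$ has degree at most two. Then $P$ also has degree at most two, so it lies in $\mathcal Q$ and depends only on $x'$. The same is therefore true of $Q$, and $E$ is a quadratic factor. ∎

### A.7 Classification and gradient drifts (Theorem 7 and Corollary 8)

**Lemma 13.** *For a tame rate, $\ell(x)=\frac12\log k(x,x)$ satisfies $|\nabla\ell|\le C\langle x\rangle$.*

*Proof.* Fix $x_0$ and put $\rho=1/(2\langle x_0\rangle)$. The function $v(t,x)=k_{1+\rho^2t}(x_0+\rho x,x_0)$ satisfies the hypothesis of (F3), with $M$ independent of $x_0$. Hence

$$
\rho\,|\nabla_xk(x_0,x_0)|\le Ck_{1+\rho^2}(x_0,x_0)\le Ck(x_0,x_0).
$$

The last inequality holds because $k_t(x_0,x_0)=\|k_{t/2}(x_0,\cdot)\|^2$ is nonincreasing in $t$. By symmetry of the kernel, $\nabla\ell(x_0)=\nabla_xk(x_0,x_0)/k(x_0,x_0)$. ∎

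*Proof of Theorem 7.* Suppose Equation 2 holds. Put

$$
u=\log f=\tilde\ell-\ell,\qquad w=\tilde V-V-\tfrac12|\nabla u|^2,
$$

where $\tilde V=\tilde\lambda/\tilde\nu$. This pair is admissible by Lemma 13.

With $\tilde L=-\frac12\Delta+\tilde V$, direct computation gives $e^{-u}\tilde Le^u=L+A[u,w]$. The identities $\tilde L_x\tilde k=\tilde L_y\tilde k$ and $L_xk=L_yk$ therefore imply $A[u,w]_xk=A[u,w]_yk$. Theorem 6 provides a subspace $E$ such that $f$ depends only on $x'$ and

$$
V=Q(x')+V_0(x''),\qquad\tilde V=\tilde Q(x')+V_0(x'').
$$

Here $Q$ and $\tilde Q$ have degree at most two and are bounded below.

By Equation 1, both kernels factor over $E\oplus E^\perp$. Write $\Omega^2$ and $\tilde\Omega^2$ for the Hessians of $Q$ and $\tilde Q$. Comparing the mixed terms in (F4) gives

$$
\frac{\Omega}{\sinh\nu\Omega}=\frac{\tilde\Omega}{\sinh\tilde\nu\tilde\Omega}.\tag{13}
$$

If $E\ne\mathbb R^d$, the remaining factors show that $e^{-\tilde\nu L_0}$ is a multiple of $e^{-\nu L_0}$, where $L_0=-\frac12\Delta_{x''}+V_0$. Since $L_0$ has unbounded spectrum, $\nu=\tilde\nu$. Thus $\nu\ne\tilde\nu$ forces $E=\mathbb R^d$, and Equation 13 gives case (b).

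If $\nu=\tilde\nu$, strict monotonicity of $\omega/\sinh\nu\omega$ on $[0,\infty)$ gives $\Omega=\tilde\Omega$. Two quadratic polynomials that are bounded below and have the same Hessian differ by a translation and a constant. This is case (a).

Conversely, in either case the Mehler factors have the same mixed term, and any remaining factors are proportional. Equation 2 follows from (F4). ∎

*Proof of Corollary 8.* Put $\zeta=e^{-U/\nu}$ and $H=-\frac\nu2\Delta+\Lambda$, and let $k^\Lambda$ be the kernel of $e^{-H}$. The function $\Lambda$ is tame after adding a constant. By Girsanov's formula, the survival kernel is $\zeta(x)^{-1}k^\Lambda(x,y)\zeta(y)$, and hence

$$
\zeta D=(1-e^{-H})\zeta .\tag{14}
$$

For $\phi\in C_c^\infty$,

$$
\langle\phi,H\phi\rangle=\int\Big[\frac\nu2\zeta^2|\nabla(\phi/\zeta)|^2+\lambda|\phi|^2\Big].
$$

Since $C_c^\infty$ is a core, $H\ge0$ and every element of $\ker H$ is a multiple of $\zeta$.

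As in Appendix A.2, equality of the couplings gives Equation 2 for the kernels of $e^{-H}$ and $e^{-\tilde H}$. Theorem 7 then yields $\nu=\tilde\nu$ and $\tilde H=H+c$.

In case (i), equality of the extinction rates gives $c=0$. The ratio of the survival kernels is now $(\zeta/\tilde\zeta)(x)\,(\tilde\zeta/\zeta)(y)$. The product form in Equation 6 gives $\tilde D=\gamma(\zeta/\tilde\zeta)D$. By Equation 14,

$$
(1-e^{-H})(\tilde\zeta-\gamma\zeta)=0 .
$$

Thus $\tilde\zeta-\gamma\zeta\in\ker H$, and $\tilde\zeta$ is a multiple of $\zeta$. The drifts agree, and $\Lambda=\tilde\Lambda$ then gives $\lambda=\tilde\lambda$.

In case (ii), $D=\tilde D=0$, so Equation 14 gives $\zeta\in\ker H$ and $\tilde\zeta\in\ker\tilde H$. Both spectra start at zero. Hence $c=0$, and again $\tilde\zeta$ is a multiple of $\zeta$. ∎

### A.8 Linear reconstruction (Theorem 9)

Let $\ell=\frac12\log k(x,x)$ and $q=V-\frac12|\nabla\ell|^2$. This pair is admissible by Lemma 13. We have

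$$
k(x,y)=e^{\ell(x)}r(x,y)e^{\ell(y)},\qquad e^{-\ell}Le^{\ell}=-\tfrac12\Delta+A[\ell,q].
$$

Thus the identity $L_xk=L_yk$ is Equation 4.

Suppose that $(\ell+u,\,q+v)$ is another admissible solution. Then $A[u,v]_xr=A[u,v]_yr$. Moreover,

$$
e^{\ell}A[u,v]e^{-\ell}=A[u,w],\qquad w=v+\nabla u\cdot\nabla\ell,
$$

and $(u,w)$ is admissible. Hence $A[u,w]_xk=A[u,w]_yk$. The only quadratic factor is zero, so Theorem 6 makes $u$ and $w$ constant. Then $v$ is constant too. ∎

For the three steps in Section 5, Equation 6 shows that $D^\circ$ is a multiple of $D$. The rate is nonconstant, so $S$ is nonconstant by Lemma 11. Hence $S$ and $D=1-S$ are linearly independent, and the constants $c_0,c_1$ are unique. The final step is the spectral theorem.
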